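# On the Convergence of Linear SARSA: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear SARSA is hard to analyze because its weights select the policy that generates its data. Zhang, Tachet des Combes, and Laroche (2023) bounded how fast projected linear SARSA approaches a ball around its fixed point, for any Lipschitz policy improvement operator and small enough rewards. In this paper, we give a short, self-contained proof of their theorem. We measure the error from the fixed point rather than from a moving target, and we handle the Markovian noise with one matrix inverse. No mixing time or auxiliary chain is needed. The proof also shrinks the ball and removes the logarithmic factors. It shows moreover that whenever the original radius is smaller than the diameter of the projection ball, the iterates converge in mean square to the fixed point itself.

## 1. Introduction

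SARSA (Rummery & Niranjan, 1994) learns action values while following a policy computed from those same values. The map from values to policies is called the *policy improvement operator*. With linear function approximation, this feedback can make the weights oscillate indefinitely (Gordon, 1996).

Convergence can be restored when the operator is Lipschitz with a small constant. Perkins & Precup (2003) prove this for a variant that evaluates each policy fully before improving it. Melo et al. (2008) treat improvement at every step, and Zou et al. (2019) add a projection and obtain a rate. Zhang et al. (2023) allow any Lipschitz constant if the rewards are small. Their main result, Theorem 4.4, is a rate of convergence to a ball.

Their proof tracks the distance from the weights to the temporal difference (TD) solution of the *current* policy. This target moves with the weights. Its motion and the Markovian noise are split into ten terms, which are controlled with a mixing window and an auxiliary chain. The argument uses twenty lemmas in all.

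In this paper, we prove the same theorem in two steps. First, the expected update satisfies a drift inequality about the *fixed* point, which takes two lines. Second, adding one correction to the squared error turns that inequality into a scalar recursion, which induction solves. Only two short lemmas are needed, and both are proved here. The tools are classical and are credited in Section 5. Table 1 compares the analyses.

| | Zou et al. (2019) | Zhang et al. (2023) | This paper |
|---|---|---|---|
| convergence | to a point | to a ball | to a smaller ball, and to a point if that ball is informative |
| any Lipschitz constant | ✗ | ✓ | ✓ |
| error measured from | fixed point | moving target | fixed point |
| noise handled by | auxiliary chain | auxiliary chain | one matrix inverse |
| rates free of logarithms | ✗ | ✗ | ✓ |

*Table 1. Analyses of projected linear SARSA.*

## 2. Background

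We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for the all-one vector. Fix $C_\Gamma\in(0,\infty)$, let $B\doteq\{w\in\mathbb R^K:\|w\|\le C_\Gamma\}$, and let $\Gamma$ be the Euclidean projection onto $B$. It is nonexpansive and fixes $B$ pointwise. In convergence rates, $\mathcal O(\cdot)$ hides constants independent of $t$.

We use the following *Lipschitz rules* for matrix-valued functions on a compact set. Lipschitz functions are bounded there, so their sums and products are Lipschitz. If a Lipschitz function is everywhere invertible, its inverse is Lipschitz too. Indeed, the inverse is continuous, hence bounded, and $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$.

Consider a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $p$, reward $r:\mathcal S\times\mathcal A\to[-r_{max},r_{max}]$, and discount $\gamma\in[0,1)$. A policy $\pi$ induces the state-action transition matrix
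$$P_\pi((s,a),(s',a'))\doteq p(s'|s,a)\,\pi(a'|s').$$
If $P_\pi$ is irreducible, it has a unique stationary distribution $d_\pi$, which is positive. We put $D_\pi\doteq\operatorname{diag}(d_\pi)$.

Each pair $y=(s,a)$ has a feature vector $x(y)\in\mathbb R^K$, and $X$ is the matrix with rows $x(y)^\top$. The policy improvement operator assigns a policy $\pi_w$ to each $w\in\mathbb R^K$. *Projected linear SARSA* starts from $w_0\in B$ and a pair $Y_0=(S_0,A_0)$, and iterates
$$
\begin{aligned}
Y_{t+1}&\sim P_{\pi_{w_t}}(Y_t,\cdot),\\
w_{t+1}&\doteq\Gamma\Big(w_t+\alpha_t\big(r(Y_t)+\gamma x(Y_{t+1})^\top w_t-x(Y_t)^\top w_t\big)x(Y_t)\Big).
\end{aligned}\tag{1}
$$
Under the stationary chain of a policy $\pi$, the expected update direction at $w$ is $A_\pi w+b_\pi$, where
$$A_\pi\doteq X^\top D_\pi(\gamma P_\pi-I)X,\qquad b_\pi\doteq X^\top D_\pi r.$$

## 3. Stochastic Approximation with Controlled Markov Chains

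We first treat the noise, for which the particular form of SARSA is irrelevant. Let $\{Y_t\}$ take values in a finite set, let $w_0\in B$, and consider
$$w_{t+1}\doteq\Gamma\big(w_t+\alpha_t\,g(w_t,Y_t,Y_{t+1})\big).\tag{2}$$

**Assumption 3.1.** (Controlled chain) There is a Lipschitz map $w\mapsto P_w$ from $B$ to the irreducible stochastic matrices such that
$$\Pr(Y_{t+1}=y\mid w_0,Y_0,\dots,Y_t)=P_{w_t}(Y_t,y).$$

We write $d_w$ for the stationary distribution of $P_w$. The next lemma takes the place of all mixing estimates.

**Lemma 3.2.** *Let $P$ be an irreducible stochastic matrix with stationary distribution $d$. Then $N_P\doteq(I-P+\mathbf 1\mathbf 1^\top)^{-1}$ exists, and*
$$d^\top=\mathbf 1^\top N_P,\qquad (I-P)N_P=I-\mathbf 1d^\top.$$
*On any compact set of such matrices, $N_P$ and $d$ are Lipschitz in $P$.*

*Proof.* Let $U\doteq I-P+\mathbf 1\mathbf 1^\top$, so that $d^\top U=\mathbf 1^\top$. If $Uv=0$, then $\mathbf 1^\top v=0$, and hence $Pv=v$. The set where $v$ is maximal is then closed under transitions. By irreducibility $v$ is constant, so $v=0$. Thus $U$ is invertible. The two identities restate $d^\top U=\mathbf 1^\top$ and $UN_P=I$. The Lipschitz rules give the last claim. ∎

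**Assumption 3.3.** (Continuity) Each $g(\cdot,y,y')$ is Lipschitz on $B$.

**Assumption 3.4.** (Drift) Let $\bar g(w)\doteq\sum_{y,y'}d_w(y)P_w(y,y')g(w,y,y')$. There are $w_*\in B$, $\mu>0$, and $R\ge0$ such that for all $w\in B$,
$$2\langle w-w_*,\bar g(w)\rangle\le-\mu\big(\|w-w_*\|^2-R^2\big).$$

**Assumption 3.5.** (Learning rates) $\alpha_t\doteq c_\alpha(t_0+t)^{-\epsilon_\alpha}$, with $c_\alpha>0$, $t_0>0$, and $\epsilon_\alpha\in(0,1]$.

Call an exponent $\beta\in(0,\epsilon_\alpha]$ *$\mu$-admissible* if $\epsilon_\alpha<1$ or $\beta<\mu c_\alpha$.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.3–3.5 hold. For every $\mu$-admissible $\beta$, the iterates (2) satisfy*
$$\mathbb E\big[\|w_t-w_*\|^2\big]\le R^2+\mathcal O(t^{-\beta}).$$

The proof is in Section A.1. The theorem also recovers the generic bound in Corollary 3.10 of Zhang et al. (2023). We record this for completeness; the analysis of SARSA does not use it.

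**Corollary 3.7.** *Let Assumptions 3.1, 3.3, and 3.5 hold with $g(w,y,y')=F_w(w,y')-w$, where each $F_\theta(\cdot,y)$, $\theta\in B$, is $L_F$-Lipschitz on $\mathbb R^K$. Suppose that $\bar F_\theta\doteq\sum_yd_\theta(y)F_\theta(\cdot,y)$ has a fixed point $w^*_\theta\in B$ that is $L_w$-Lipschitz in $\theta$. Suppose also that for some $\eta>0$, all $\theta,w$, and all small $\alpha>0$,*
$$\|w+\alpha(\bar F_\theta(w)-w)-w^*_\theta\|^2\le(1-\eta\alpha)\|w-w^*_\theta\|^2.\tag{3}$$
*Put $\beta\doteq\epsilon_\alpha$ if $\epsilon_\alpha<1$, and $\beta\doteq\min\{1,\eta c_\alpha/3\}$ otherwise. Then*
$$\mathbb E\big[\|w_t-w^*_{w_t}\|^2\big]\le\frac{72L_w^2(L_F+1)^2C_\Gamma^2}{\eta^2}+\mathcal O(t^{-\beta}).$$

The proof is in Section A.2. To compare the statements, note that their constant $L_\theta$ is at least $(L_F+1)C_\Gamma$. Their $Y_t$ is our $Y_{t+1}$, so one applies the corollary from time $1$ on.

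## 4. SARSA with Linear Function Approximation

Our assumptions are those of Zhang et al. (2023), except that we do not need aperiodicity.

**Assumption 4.1.** (Lipschitz continuity) $|\pi_w(a|s)-\pi_{w'}(a|s)|\le L_\pi\|w-w'\|$ for all $w,w',s,a$.

**Assumption 4.2.** (Irreducibility) $P_\pi$ is irreducible for every $\pi$ in the closure $\bar\Lambda_\pi$ of $\{\pi_w:w\in\mathbb R^K\}$.

**Assumption 4.3.** (Features) The columns of $X$ are linearly independent, and $\|X\|=1$.

As in their work, let
$$\eta\doteq(1-\gamma)\inf_\theta\lambda_{min}(X^\top D_{\pi_\theta}X),\qquad w^*_\theta\doteq-A_{\pi_\theta}^{-1}b_{\pi_\theta}\quad(\theta\in B).$$
Thus $w^*_\theta$ is the TD solution for the policy $\pi_\theta$.

**Lemma 4.4.** *Let Assumptions 4.1–4.3 hold. Then $\eta>0$, and for all $\pi\in\bar\Lambda_\pi$ and $v\in\mathbb R^K$,*
$$v^\top A_\pi v\le-\eta\|v\|^2,\qquad\|A_\pi\|\le2.\tag{4}$$
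*Moreover, there are $L_w=\mathcal O(L_\pi r_{max})$ and $U_w=\mathcal O(r_{max})$, independent of $C_\Gamma$, such that for all $\theta,\theta'\in B$,*
$$\|w^*_\theta-w^*_{\theta'}\|\le L_w\|\theta-\theta'\|,\qquad\|w^*_\theta\|\le U_w.\tag{5}$$

The proof is in Section B.1. From now on, $L_w$ and $U_w$ may be *any* constants satisfying (5). This covers the constants of Zhang et al. (2023), which are chosen to satisfy (5).

**Theorem 4.5.** *Let Assumptions 3.5 and 4.1–4.3 hold, with $L_w<1$ and $U_w\le C_\Gamma$. Then exactly one vector $w_*$ satisfies $w_*=w^*_{\Gamma(w_*)}$, and the iterates (1) have the following properties.*

*(i) For every $\eta$-admissible $\beta$,*
$$\mathbb E\big[\|w_t-w_*\|^2\big]\le\Big(\frac{4L_wC_\Gamma}{\eta}\Big)^2+\mathcal O(t^{-\beta}).$$

*(ii) If $2L_w<\eta$, then for every $(2\eta-4L_w)$-admissible $\beta$,*
$$\mathbb E\big[\|w_t-w_*\|^2\big]=\mathcal O(t^{-\beta}).$$

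The proof is in Section B.2. Part (i) contains the theorem we set out to prove.

**Corollary 4.6.** (Theorem 4.4 of Zhang et al., 2023) *Under the hypotheses of Theorem 4.5,*
$$
\mathbb E\big[\|w_t-w_*\|\big]\le\underbrace{\frac{6\sqrt2L_w(1+4C_\Gamma)}{\eta(1-L_w)}}_{R_*}+
\begin{cases}
\mathcal O(t^{-\eta c_\alpha/6}\log t),&\epsilon_\alpha=1,\ \eta c_\alpha<3,\\
\mathcal O(t^{-1/2}\log^{3/2}t),&\epsilon_\alpha=1,\ \eta c_\alpha=3,\\
\mathcal O(t^{-1/2}\log t),&\epsilon_\alpha=1,\ \eta c_\alpha>3,\\
\mathcal O(t^{-\epsilon_\alpha/2}\log t),&\epsilon_\alpha<1.
\end{cases}
$$

*Proof.* Take $\beta=\epsilon_\alpha$ if $\epsilon_\alpha<1$, and $\beta=\min\{1,\eta c_\alpha/3\}$ otherwise. This exponent is $\eta$-admissible. Theorem 4.5(i) and Jensen's inequality give
$$\mathbb E\big[\|w_t-w_*\|\big]\le4L_wC_\Gamma/\eta+\mathcal O(t^{-\beta/2}),$$
and $4L_wC_\Gamma/\eta\le R_*/(6\sqrt2)$. ∎

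The original statement writes this upper bound with an equality sign. Its displayed definition of $w_*$ also omits the minus sign in $-A_\pi^{-1}b_\pi$. We use the sign that appears in its proof.

**Significance of Theorem 4.5.** The radius shrinks by a factor of at least $6\sqrt2$, the logarithms disappear, and $t_0$ need not be large.

Furthermore, $\|w_t-w_*\|\le2C_\Gamma$ always holds, so the radius $R_*$ carries information only when $R_*<2C_\Gamma$. That inequality forces $L_w<\eta/(12\sqrt2)$, and then part (ii) applies with $2\eta-4L_w>\eta$. Hence, in every informative case, Corollary 4.6 holds with $R_*$ replaced by $0$. Zhang et al. (2023, Section 6) leave open whether small rewards give convergence to a point. Part (ii) shows that they do, for any $L_\pi$, with a threshold on the rewards that does not involve $C_\Gamma$.

**Limitation of Theorem 4.5.** When $2L_w\ge\eta$, our bound, like the original one, says no more than the projection does. The hidden constants depend on $C_\Gamma$, so the unprojected algorithm is not covered. The theorem also says nothing about the quality of the policy $\pi_{w_*}$.

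## 5. Related Work

**Comparison with Zhang et al. (2023).** They estimate $\|w_t-w^*_{w_t}\|$ and pass to $\|w_t-w_*\|$ only at the end. They bound the motion of the target in one step by a term of order $L_w(1+C_\Gamma)\alpha_t$, which is the source of their radius. With a fixed reference point, this term never arises. We therefore bypass their intermediate recursion (their Theorem 3.9) and do not reprove it. They also quote two results on Markov chains: uniform mixing, and Lipschitz continuity of stationary distributions. We do not need the first, and Lemma 3.2 proves the second.

**Comparison with Zou et al. (2019).** Measuring the error from $w_*$ goes back to Melo et al. (2008) and Zou et al. (2019); Palmborg (2023) follows the same plan for episodic problems. The drift bound of Zou et al. corresponds to writing
$$\bar g(w)=A_{\pi_{w_*}}(w-w_*)+(A_{\pi_w}-A_{\pi_{w_*}})w+b_{\pi_w}-b_{\pi_{w_*}}.$$
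Here the change of policy multiplies $w$, so their condition involves $L_\pi C_\Gamma$. We use negative definiteness at the current policy instead, and the remainder involves only $L_w$. This requires the uniform bound (4), which the assumptions of Zhang et al. supply. Later finite-time analyses include Mangold et al. (2025) on federated SARSA and Kim & Laber (2026) on standard and implicit SARSA. We know of no earlier proof of Corollary 4.6 other than the original.

**Origins of the tools.** Treating Markovian noise through the Poisson equation and a perturbed Lyapunov function is classical (Benveniste et al., 1990; Kushner & Yin, 2003). We claim no novelty for this method. Two recent uses are closest to Theorem 3.6.

- Liu et al. (2026) add the same kind of correction to a Lyapunov function and obtain almost sure and mean-square rates. Their transition kernel is fixed, which excludes SARSA.
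- Li & Wai (2021) treat stochastic gradients under a controlled chain. Their condition that sensitivity be smaller than strong convexity, which comes from Perdomo et al. (2020), is the analogue of $2L_w<\eta$. They assume a regular solution of the Poisson equation, and their step size condition excludes small $c_\alpha$ when $\epsilon_\alpha=1$.

Both papers allow unbounded iterates and need further estimates to control them. On the compact set $B$, one scalar Poisson equation suffices, and every remainder is $\mathcal O(\alpha_t^2)$ by inspection. Liu et al. (2025) prove rates of convergence to a bounded set under controlled noise, with linear $Q$-learning as the application.

The matrix $N_P$ is a generalized fundamental matrix (Kemeny, 1981). The first inequality in (4) is due to Tsitsiklis & Van Roy (1997). The contraction argument for $w_*$ follows Perkins & Precup (2003). The induction in Section A.1 is a case of the lemmas of Chung (1954).

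## 6. Conclusion

The convergence theorem of Zhang et al. (2023) follows from a drift inequality about the fixed point and one correction to the squared error. The same argument shows that projected linear SARSA converges to a point wherever that theorem is informative. A quantitative description of the oscillating regime, where $L_\pi r_{max}$ is large, lies beyond both proofs.

## A. Proofs of Section 3

### A.1. Proof of Theorem 3.6

*The correction.* For $w\in B$, define
$$M(w)\doteq\|w-w_*\|^2-R^2,\qquad f_w(y)\doteq2\sum_{y'}P_w(y,y')\langle w-w_*,g(w,y,y')\rangle,\qquad h_w\doteq N_{P_w}f_w.$$
Lemma 3.2 gives $h_w-P_wh_w=f_w-(d_w^\top f_w)\mathbf 1$. Assumption 3.4 says that $d_w^\top f_w\le-\mu M(w)$. Hence
$$f_w(y)\le-\mu M(w)+h_w(y)-(P_wh_w)(y).\tag{6}$$
By Lemma 3.2 and the Lipschitz rules, each map $w\mapsto h_w(y)$ is Lipschitz on $B$. Let $H$ bound both the absolute values and the Lipschitz constants of these maps. Let $G$ bound $\|g\|$.

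*The recursion.* Since $\Gamma$ is nonexpansive and fixes $w_t$ and $w_*$, we have $\|w_{t+1}-w_t\|\le G\alpha_t$ and
$$M(w_{t+1})\le M(w_t)+2\alpha_t\langle w_t-w_*,g(w_t,Y_t,Y_{t+1})\rangle+G^2\alpha_t^2.$$
Condition on $w_0,Y_0,\dots,Y_t$, which determine $w_t$. The middle term has conditional mean $\alpha_tf_{w_t}(Y_t)$, and $h_{w_t}(Y_{t+1})$ has conditional mean $(P_{w_t}h_{w_t})(Y_t)$. So (6) yields
$$\mathbb E[M(w_{t+1})]\le(1-\mu\alpha_t)\mathbb E[M(w_t)]+\alpha_t\mathbb E\big[h_{w_t}(Y_t)-h_{w_t}(Y_{t+1})\big]+G^2\alpha_t^2.\tag{7}$$

Let $t\ge1$ and write $n\doteq t_0+t$. The mean value theorem gives $0\le\alpha_t-\alpha_{t+1}\le\alpha_t/n\le\alpha_t^2/c_\alpha$. Therefore
$$\alpha_{t+1}h_{w_{t+1}}(Y_{t+1})\le\alpha_th_{w_t}(Y_{t+1})+H(G+1/c_\alpha)\alpha_t^2.\tag{8}$$
Set $V_t\doteq\mathbb E[M(w_t)+\alpha_th_{w_t}(Y_t)]$. Adding the expectation of (8) to (7), and using $\mu\alpha_t^2\,\mathbb E[h_{w_t}(Y_t)]\le\mu H\alpha_t^2$, we obtain
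$$V_{t+1}\le(1-\mu\alpha_t)V_t+C\alpha_t^2,\qquad C\doteq G^2+H(G+\mu+1/c_\alpha).\tag{9}$$

*The induction.* The product $n\alpha_t$ equals $c_\alpha$ if $\epsilon_\alpha=1$ and tends to infinity otherwise. As $\beta$ is $\mu$-admissible, there are $\kappa>0$ and $T\ge1$ such that
$$\beta/n+\kappa\alpha_t\le\mu\alpha_t\le1\qquad\text{for all }t\ge T.$$
Choose $C'\ge Cc_\alpha/\kappa$ so large that $V_t\le C'n^{-\beta}$ at $t=T$. Since $\beta\le\epsilon_\alpha$, we have $C\alpha_t\le\kappa C'n^{-\beta}$. If $V_t\le C'n^{-\beta}$ for some $t\ge T$, then (9) gives
$$V_{t+1}\le(1-\mu\alpha_t+\kappa\alpha_t)C'n^{-\beta}\le(1-\beta/n)C'n^{-\beta}\le C'(n+1)^{-\beta},$$
where the last step is the convexity of $n\mapsto n^{-\beta}$. Thus, for all $t\ge T$,
$$\mathbb E[M(w_t)]\le V_t+H\alpha_t\le(C'+Hc_\alpha)(t_0+t)^{-\beta}.\qquad∎$$

### A.2. Proof of Corollary 3.7

Put $L\doteq L_F+1$ and $m\doteq\eta/2$. If $18L_w^2L^2\ge\eta^2$, the claim follows from $\|w_t-w^*_{w_t}\|\le2C_\Gamma$. So assume that $18L_w^2L^2<\eta^2$.

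Let $u\doteq w-w^*_\theta$ and $z\doteq\bar F_\theta(w)-w$. Then $\|z\|\le L\|u\|$. Expanding (3) and letting $\alpha\downarrow0$ gives $\langle u,z\rangle\le-m\|u\|^2$. It follows that
$$m\le L,\qquad\|z+mu\|^2\le(L^2-m^2)\|u\|^2.$$
In particular $L_w<2/\sqrt{18}<1$, so $\theta\mapsto w^*_\theta$ has a fixed point $w_*\in B$.

Now take $\theta=w\in B$, so that $z=\bar g(w)$. Write $e\doteq w-w_*=u+v$, where $v\doteq w^*_w-w_*$ satisfies $\|v\|\le L_w\|e\|$. Then
$$
\begin{aligned}
2\langle e,z\rangle+m\|e\|^2&=2\langle u,z\rangle+m\|u\|^2+2\langle v,z+mu\rangle+m\|v\|^2\\
&\le-m\|u\|^2+2\sqrt{L^2-m^2}\,\|u\|\|v\|+m\|v\|^2\\
&\le\frac{L^2}{m}\|v\|^2\le\frac\eta9\|e\|^2.
\end{aligned}
$$
So Assumption 3.4 holds with $R=0$ and $\mu=7\eta/18$. Since $\mu>\eta/3$, the exponent $\beta$ is $\mu$-admissible. Theorem 3.6 and $\|u\|\le2\|e\|$ finish the proof. ∎

## B. Proofs of Section 4

### B.1. Proof of Lemma 4.4

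The set $\bar\Lambda_\pi$ is compact and $P_\pi$ is linear in $\pi$. By Lemma 3.2, $D_\pi$ is Lipschitz on $\bar\Lambda_\pi$. The matrix $X^\top D_\pi X$ is thus continuous and positive definite on this set, so
$$\eta=(1-\gamma)\min_{\pi\in\bar\Lambda_\pi}\lambda_{min}(X^\top D_\pi X)>0.$$

Let $Y\sim d_\pi$ and $Y'\sim P_\pi(Y,\cdot)$. Then $A_\pi=\mathbb E[x(Y)(\gamma x(Y')-x(Y))^\top]$. Since $\|x(y)\|\le\|X\|=1$, we get $\|A_\pi\|\le2$. The variables $\xi\doteq x(Y)^\top v$ and $\xi'\doteq x(Y')^\top v$ have the same law, so the Cauchy–Schwarz inequality gives
$$v^\top A_\pi v=\gamma\mathbb E[\xi\xi']-\mathbb E[\xi^2]\le-(1-\gamma)\mathbb E[\xi^2]\le-\eta\|v\|^2.$$

In particular, $A_\pi$ is invertible. By the Lipschitz rules, $Q_\pi\doteq-A_\pi^{-1}X^\top D_\pi$ is bounded and Lipschitz on $\bar\Lambda_\pi$. It involves neither $r$ nor $C_\Gamma$. As $w^*_\theta=Q_{\pi_\theta}r$, Assumption 4.1 gives (5). ∎

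### B.2. Proof of Theorem 4.5

By (5), the map $\theta\mapsto w^*_{\Gamma(\theta)}$ is a contraction of $\mathbb R^K$ with values in $B$. It therefore has a unique fixed point $w_*$, and $w_*\in B$.

The iteration (1) is (2) with
$$P_w=P_{\pi_w},\qquad g(w,y,y')=\big(r(y)+\gamma x(y')^\top w-x(y)^\top w\big)x(y).$$
Assumption 3.1 follows from Assumptions 4.1 and 4.2. Assumption 3.3 holds because $g$ is affine in $w$. By Theorem 3.6, it only remains to check the drift.

For $w\in B$, put $e\doteq w-w_*$. Since $b_{\pi_w}=-A_{\pi_w}w^*_w$ and $w_*=w^*_{w_*}$,
$$\bar g(w)=A_{\pi_w}(w-w^*_w)=A_{\pi_w}e+A_{\pi_w}(w^*_{w_*}-w^*_w).$$
Now (4) and (5) give
$$2\langle e,\bar g(w)\rangle\le-2\eta\|e\|^2+4L_w\|e\|^2.\tag{10}$$
If $2L_w<\eta$, this is Assumption 3.4 with $\mu=2\eta-4L_w$ and $R=0$, which proves (ii).

For (i), let $R\doteq4L_wC_\Gamma/\eta$. As $\|e\|\le2C_\Gamma$,
$$4L_w\|e\|^2\le2\eta R\|e\|\le\eta\|e\|^2+\eta R^2.$$
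Substituting this into (10) gives Assumption 3.4 with $\mu=\eta$, which proves (i). ∎
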